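\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{An Exactly BIC 1.567-Approximation to Optimal Revenue\\ for Additive Bidders with Ex-Post Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller has $m$ heterogeneous items and faces $n$ additive bidders with private budgets. The bidders' types are independent and have explicitly listed distributions. A single bidder's values and budget may be arbitrarily correlated. The seller wants a revenue-maximizing mechanism that is Bayesian Incentive Compatible (BIC), ex-post Individually Rational and ex-post budget respecting, and that never pays the bidders. Daskalakis, Devanur and Weinberg gave an $\epsilon$-BIC mechanism with revenue $\OPT/3-\epsilon$. We give an \emph{exactly} BIC mechanism with revenue at least $\OPT/1.567$. It is found with high probability in polynomial time and runs in expected polynomial time. The ratio is below $e/(e-1)\approx1.582$.

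The proof reduces the auction problem to an assignment problem in which each item is sold at one of polynomially many prices. The reduction preserves the incentive constraints exactly, has no additive loss, and allows any downward-closed constraint on allocations. It also yields, for every fixed $\epsilon>0$, an $(e/(e-1)+\epsilon)$-approximation when each bidder's set of items must be independent in a publicly known matroid.
\end{abstract}

\section{Introduction}

A bidder with a budget faces two limits on what she will pay: the value of what she wins, and the money she has. Either limit alone is easy to enforce on every outcome of an auction. To respect values, one charges in proportion to the value received. To respect budgets, one charges the same amount whatever the outcome. Enforcing both is harder, because the amount that can be collected then depends on which items a bidder receives together. Even if the seller knows all values and budgets, revenue is NP-hard to approximate within a factor better than $16/15$~\cite{CG}.

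Daskalakis, Devanur and Weinberg~\cite{DDW} gave the first constant-factor approximation for the Bayesian problem. In time polynomial in the input length and $1/\epsilon$, they find with high probability an $\epsilon$-BIC mechanism with revenue at least $\OPT/3-\epsilon$. We know of no published improvement. We lower the ratio and remove both errors. \emph{For independent additive bidders with explicitly listed distributions over values and private budgets, we construct a mechanism that
\begin{itemize}
\item is exactly BIC,
\item is ex-post individually rational (IR), respects budgets ex-post and charges non-negative payments, and
\item earns at least a $1/1.567$ fraction of the revenue of every mechanism with these properties.
\end{itemize}}
The construction takes polynomial time and fails with exponentially small probability. The mechanism runs in expected polynomial time. The formal statement is Theorem~\ref{thm:main}.

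\subsection{Overview of Techniques}

We attach every payment to an item. An \emph{offer} is an item together with a price no larger than the bidder's value for it, and a bidder receives offers whose prices fit in her budget. Such a mechanism is ex-post IR and budget respecting, and it remains so if any of its offers are withdrawn. We show that polynomially many offers suffice to reproduce the interim allocations and payments of any mechanism, all scaled by exactly $1/(1+\epsilon)$. Uniform scaling preserves BIC.

Given an approximation algorithm for assigning weighted offers, we then compute a BIC vector of target probabilities, together with a rule that awards every offer slightly more often than its target. A Bernoulli factory withdraws exactly the excess. This is the subject of Section~\ref{sec:structure}.

To assign the offers we round a configuration LP. Sampling one bundle per bidder keeps a $1-1/e$ fraction of the LP value. It keeps more on items that individual bidders request with noticeable probability. For the other items we use a second rounding. Each bidder samples $16$ bundles and repacks them so that items sampled only once share their places in pairs. A bipartite matching then decides which member of each pair is used. The better of the two roundings keeps a $0.6383$ fraction in expectation (Section~\ref{sec:computation}).

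\subsection{Related Work}

The closest work is~\cite{DDW}. It applies the reduction of Cai, Daskalakis and Weinberg~\cite{CDW13} and solves the resulting virtual welfare problem by the rounding of Shmoys and Tardos~\cite{ST}. Nearly optimal revenue is achievable if IR is required only in the interim sense~\cite{CDW12}, if items are divisible~\cite{BGM}, or if the number of items is constant~\cite{DDW}. For a point-mass prior the problem is Maximum Budgeted Allocation. That problem has a $4/3$-approximation~\cite{CG}, which Kalaitzis~\cite{Kal} improved slightly.

Our reduction draws on several earlier ideas. Scaling a fractional mechanism uniformly to preserve incentives is due to Lavi and Swamy~\cite{LS}. Bhalgat, Gollapudi and Munagala~\cite{BGM} replaced the ellipsoid method in such reductions by no-regret learning, and our update rule is regret matching~\cite{HM}. Bernoulli factories were used to obtain exact BIC in~\cite{DHKN,COVZ}. Bhawalkar, Mertzanidis, Mohan and Psomas~\cite{BMMP} use a factory for division to thin allocations down to prescribed probabilities, as we do. Their bidders pay before the allocation is drawn, so their mechanisms are interim IR. Offers are what let us thin allocations while keeping the ex-post guarantees.

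Our assignment problem extends the Generalized Assignment Problem (GAP) by giving each bidder--item pair several sizes and profits. Fleischer, Goemans, Mirrokni and Sviridenko~\cite{FGMS} obtained a $1-1/e-\epsilon$ fraction for GAP, and our first rounding is theirs. Feige and Vondr\'ak~\cite{FV} beat $1-1/e$ by a very small constant, for GAP and for submodular welfare. They too combine independent rounding, which gains on large marginals, with another procedure for small ones. Wu and Liu~\cite{WL} recently reached $0.64443$ for monotone submodular welfare with demand queries. Like them, we analyze a fixed mixture of roundings one item and one weight threshold at a time, and reduce to the vertices of a box. These theorems do not cover the virtual welfare problem of~\cite{DDW}, in which valuations are not monotone and capacities can be exceeded at a cost. Moving an item into the place of a larger one is the idea behind linear grouping~\cite{FL}. Filling the slots of sampled configurations by a matching also appears in throughput maximization~\cite{AGTW}.

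\subsection{Conclusions and Future Work}

We do not determine the best possible ratio, which remains between $16/15$ and $1.567$. It would be interesting to know whether the ratio $4/3$ of the point-mass case is attainable for general priors. Remark~\ref{rem:small} gets arbitrarily close to it when no item is worth more than a quarter of a bidder's budget.

The authors of~\cite{DDW} asked about richer feasibility constraints and about gross substitutes. Theorem~\ref{thm:constraints} handles a public matroid for each bidder, and hence the gross substitutes valuations that are weighted rank functions of a public matroid. If the matroid is part of the private type, no constant ratio is possible unless $\mathrm{NP}=\mathrm{RP}$, even for one bidder without a budget~\cite{CW}.

\section{Preliminaries}

We first define the auction problem, then two algorithmic problems, and finally two known tools.

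\paragraph{Bidders.} A type $t=(\vec v,b)$ consists of non-negative item values and a non-negative budget. Its value for a set $S$ is $v(S)=\sum_{j\in S}v_j$. Independently of the others, bidder $i$ has type $t\in T_i$ with probability $f_i(t)>0$, and she reports a type in $T_i$. The input lists all types and probabilities as rationals and has length $\ell$. After rescaling, all values and budgets are integers of $\poly(\ell)$ bits.

\paragraph{Mechanisms.} An allocation $(S_1,\dots,S_n)$ must lie in a family $\F$ that is closed under taking items away from bidders. The main case is the family $\F_0$ of all allocations with disjoint sets. For other families we assume that we know which single bidder--item pairs are feasible. When bidder $i$ reports $t$ and the other reports are drawn from the prior, let $\pi_{ij}(t)$ be her probability of receiving item $j$ and $p_i(t)$ her expected payment.

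\begin{definition}[Admissible]
A mechanism is admissible if, for all reports and all outcomes of its coins, the allocation lies in $\F$ and each payment $q_i$ satisfies $0\le q_i\le\min\{b_i,v_i(S_i)\}$. In other words, it makes no positive transfers, respects budgets ex-post and is ex-post IR.
\end{definition}

\begin{definition}[Bayesian Incentive Compatible]
A mechanism is BIC if for all $i$ and all $t=(\vec v,b)$ and $t'=(\vec v\,',b')$ in $T_i$,
\begin{equation}\label{eq:bic}
\vec v\cdot\vec\pi_i(t)-p_i(t)\ \ge\ \vec v\cdot\vec\pi_i(t')-p_i(t').
\end{equation}
\end{definition}

A second model in~\cite{DDW} imposes~\eqref{eq:bic} only when $b'\le b$. Our proofs work for either set of inequalities. We write $\OPT$ for the largest expected revenue of an admissible BIC mechanism.

\begin{definition}[Exactly BIC approximation]
An exactly BIC $\rho$-approximation is a randomized polynomial-time algorithm that, with probability at least $1-2^{-\ell}$, outputs a mechanism that is admissible, is BIC, has expected revenue at least $\OPT/\rho$, and runs in expected polynomial time on every profile of reports.
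\end{definition}

As usual, algorithms may flip coins of known rational bias.

\subsection{The Algorithmic Problems}

An \emph{offer} is a pair $o=(j,\sigma)$ of an item and a price. A \emph{bundle} for bidder $i$ is a set of her offers with distinct items and total price at most $b_i$.

\medskip\noindent\textbf{Offer Assignment over $\F$:}\\
\textsc{Input}: For each bidder $i$, a budget $b_i$ and a list of offers $o$, each with a price in $[0,b_i]$ and a weight $w_i(o)\ge0$.\\
\textsc{Output}: A \emph{solution}, that is, one bundle $S_i$ per bidder such that the items form an allocation in $\F$.\\
\textsc{Goal}: Maximize the total weight $\sum_iw_i(S_i)$.

\medskip
Offers on infeasible bidder--item pairs are always discarded. We will also improve the ratio $3$ of~\cite{DDW} for their virtual welfare problem.

\medskip\noindent\textbf{Budgeted-Additive Virtual Welfare Maximization (BAVWM):}\\
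\textsc{Input}: Types $(\vec v_i,b_i)$, multipliers $\mu_i\ge0$ and virtual values $\psi_{ij}\in\mathbb R$.\\
\textsc{Output}: An allocation in $\F_0$.\\
\textsc{Goal}: Maximize $\sum_i\bigl(\mu_i\min\{b_i,v_i(S_i)\}+\sum_{j\in S_i}\psi_{ij}\bigr)$.

\subsection{The Configuration LP}

The following LP relaxes Offer Assignment over $\F_0$. We write $\LP$ for its value.

\medskip\noindent\textbf{Variables:} $x_{i,S}\ge0$ for every bidder $i$ and bundle $S$.\\
\textbf{Constraints:}
\begin{enumerate}
\item $\sum_Sx_{i,S}\le1$ for every bidder $i$.
\item $\sum_i\sum_{S\text{ using item }j}x_{i,S}\le1$ for every item $j$.
\end{enumerate}
\textbf{Maximizing:} $\sum_{i,S}x_{i,S}\,w_i(S)$.

\medskip
We view $x_i$ as a distribution over bundles by putting the unused probability on the empty bundle. Finding one bidder's heaviest bundle is the multiple-choice knapsack problem, which has an FPTAS~\cite{Law}. The next lemma is therefore standard~\cite{FGMS}. We include the argument because our items have several prices.

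\begin{lemma}\label{lem:lp}
For every fixed $\epsilon\in(0,1/2)$, a feasible point with polynomial support and value at least $(1-2\epsilon)\LP$ can be found in polynomial time.
\end{lemma}

\begin{proof}
The dual minimizes $\sum_iu_i+\sum_j\lambda_j$ over $u,\lambda\ge0$ subject to $u_i\ge w_i(S)-\lambda(S)$, where $\lambda(S)$ sums over the items of $S$. Add the constraint that the objective is at most $V$ and run the ellipsoid method. To separate, compute for each $i$ a $(1-\epsilon)$-approximate maximizer of $w_i(S)-\lambda(S)$ and test its constraint.

If some point passes all tests, then $(u/(1-\epsilon),\lambda)$ is dual feasible, so $V\ge(1-\epsilon)\LP$. Otherwise the run finds polynomially many bundles whose constraints certify infeasibility, and the primal restricted to those bundles has value greater than $V$.

Let $W$ be the largest weight of an offer. We may assume $W>0$, and $W\le\LP\le mW$. Try all multiples $V$ of $\epsilon W$ in $[0,mW]$. One of them lies in $[(1-2\epsilon)\LP,(1-\epsilon)\LP)$, so it suffices to solve the primal restricted to all the bundles found.
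\end{proof}

\subsection{Bernoulli Factories}

\begin{theorem}[Huber~\cite{Hub}]\label{thm:huber}
Let $C>1$ and $\delta\in(0,1)$ be known. Given independent flips of a coin of unknown bias $p$ with $Cp\le1-\delta$, one can efficiently produce a flip of bias exactly $Cp$, using at most $9.5\,C/\delta$ flips in expectation.
\end{theorem}

We use the following consequence, a version of the division procedure in~\cite{BMMP}.

\begin{lemma}\label{lem:divide}
Let $z\ge0$ and $\delta\in(0,1)$ be known. Given a coin of unknown bias $\beta\ge z+\delta$, one can produce a flip of bias exactly $z/\beta$ using $O(\delta^{-3})$ flips in expectation.
\end{lemma}

\begin{proof}
Assume $z>0$ and let $C=1/(1-z)\le1/\delta$. Then $C(1-\beta)\le1-\delta$, so Theorem~\ref{thm:huber} supplies a coin of bias $C(1-\beta)$. In each round, output $1$ with probability $z$. Otherwise flip the new coin, start another round on heads, and output $0$ on tails. A round ends without output with probability $1-\beta$. Hence the output is $1$ with probability $z/\beta$, and the expected number of rounds is $1/\beta\le1/\delta$.
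\end{proof}

\section{Main Results}

Section~\ref{sec:computation} gives the algorithm for Offer Assignment. Section~\ref{sec:structure} turns any such algorithm into an exactly BIC mechanism. Section~\ref{sec:inst} combines the two.

\subsection{Computational Results}\label{sec:computation}

Our rounding decides how each budget is divided before it decides which items are sold. A \emph{slot} is a set of offers with positive \emph{masses} that sum to at most $1$. Its price is the largest price among its offers. A \emph{layout} for bidder $i$ is a collection of slots of total price at most $b_i$. An offer of mass $1$ is a \emph{whole} and an offer of mass $1/2$ is a \emph{half}. A bundle is thus a layout made of wholes.

\begin{lemma}\label{lem:match}
Given one layout per bidder, let $Z_j(\theta)$ be the total mass of offers on item $j$ with weight greater than $\theta$. One can find in polynomial time a solution over $\F_0$ of weight at least
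\[
\sum_j\int_0^\infty\min\{1,Z_j(\theta)\}\,d\theta .
\]
\end{lemma}

\begin{proof}
Form a bipartite multigraph between slots and items, with one edge for each offer in each slot. A matching uses each item at most once and at most one offer from each slot, so it is a solution. For each item, keep the masses of its edges in order of decreasing weight until they total $1$, cutting the last one short if necessary. This is a fractional matching of the stated weight. The bipartite matching polytope is integral, so a maximum-weight matching is at least as heavy.
\end{proof}

Halves are useful because they make $Z_j(\theta)$ less variable. The next lemma creates many halves at the cost of two extra layouts. Given bundles $S_1,\dots,S_k$ of one bidder, call an offer in $S_r$ \emph{free} if its item appears in none of the other $k-1$ bundles.

\begin{lemma}\label{lem:repack}
From $S_1,\dots,S_k$ one can build in polynomial time layouts $L_1,\dots,L_{k+2}$, each containing every item at most once, with exactly the following contents.
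\begin{enumerate}
\item Each offer of $S_r$ that is not free is a whole in $L_r$.
\item Each free offer is either a half in two of $L_1,\dots,L_{k+1}$, or a half in one of them and a whole in $L_{k+2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
List the free offers as $o_1,o_2,\dots$ with prices $\sigma_1\ge\sigma_2\ge\cdots$, and let $r(e)$ be the index of the bundle containing $o_e$. Let $P_a$ be the slot holding $o_{2a-1}$ and $o_{2a}$ as halves. The last such slot may hold only one half. The price of $P_a$ is $\sigma_{2a-1}$.

Start with $L_r=S_r$ for $r\le k$ and remove the free offers, so that $o_e$ leaves a vacancy of size $\sigma_e$ in $L_{r(e)}$. Put one copy of each $P_a$ in the vacancy of $o_{2a-1}$. Put a second copy of $P_1$ in $L_{k+1}$. For $a\ge2$, the vacancy of $o_{2a-2}$ is large enough for $P_a$, and we put a second copy there if $r(2a-2)\ne r(2a-1)$. Otherwise we leave that vacancy empty and say that $P_a$ is \emph{stuck} at $r(2a-1)$.

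Let $B_r$ be the set of slots stuck at $r$, and let $V_r$ be their total price. The empty vacancies leave at least $V_r$ of unused budget in $L_r$. Renumber the bundles and their layouts so that $V_1\ge\dots\ge V_k$. For $r\ge2$, put second copies of all the slots of $B_r$ in $L_{r-1}$. They fit because $V_r\le V_{r-1}$.

Finally, put the offers of the slots in $B_1$ into $L_{k+2}$ as wholes. The offers of $P_a\in B_1$ have total price at most $\sigma_{2a-2}+\sigma_{2a-1}$. The pairs $\{o_{2a-2},o_{2a-1}\}$ with $P_a\in B_1$ are disjoint subsets of $S_1$, so $L_{k+2}$ respects the budget.

The two copies of a slot always lie in different layouts, and the item of a free offer occurs nowhere else in $S_1,\dots,S_k$. So no layout contains an item twice.
\end{proof}

Given a feasible point $x$ of the configuration LP, the algorithm computes two solutions and returns the heavier one. In both, the bidders sample independently.

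\medskip\noindent\textbf{Plain rounding.} Each bidder $i$ draws one bundle from $x_i$. Apply Lemma~\ref{lem:match}.

\medskip\noindent\textbf{Repacked rounding.} Each bidder $i$ draws $k=16$ independent bundles from $x_i$ and applies Lemma~\ref{lem:repack}. She selects one layout: each of $L_1,\dots,L_{17}$ with probability $3/53$, and $L_{18}$ with probability $2/53$. Apply Lemma~\ref{lem:match}.

\medskip
The analysis comes down to one inequality, which describes a single item at a single threshold. Let $s=48/53$.

\begin{lemma}\label{lem:item}
Let $0\le u_i\le\xi_i$, $\sum_i\xi_i\le1$, $\tau_i\in[0,1]$ and $p_i=(1-\xi_i)^{15}$. Let $Y_i\in\{0,1\}$ be independent with $\Pr[Y_i=1]=u_i$. Let $Z_i\in\{0,\frac12,1\}$ be independent with
\begin{equation}\label{eq:law}
\Pr[Z_i=1]=s\,u_i\bigl(1-p_i+\tfrac23\tau_ip_i\bigr),\qquad
\Pr[Z_i=\tfrac12]=s\,u_ip_i(2-\tau_i).
\end{equation}
Then
\[
0.827\;\E\min\Bigl\{1,\sum_iY_i\Bigr\}+0.173\;\E\min\Bigl\{1,\sum_iZ_i\Bigr\}\ \ge\ 0.6383\sum_iu_i .
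\]
\end{lemma}

\begin{proof}
\emph{Step 1: two reductions.} The probabilities in~\eqref{eq:law} sum to at most $s\xi_i(2-\xi_i)<1$, so they define a distribution for every $u_i\in[0,\xi_i]$. With $\xi$ and $\tau$ fixed, both sides of the claim are affine in each $u_i$. We may therefore assume $u_i\in\{0,\xi_i\}$. After deleting the indices with $u_i=0$, we have $u_i=\xi_i$ for all $i$.

Let $X=\sum_i\xi_i$. If $X\le1/2$, the first term alone is at least
\[
0.827(1-e^{-X})\ \ge\ 0.827\cdot2(1-e^{-1/2})X\ \ge\ 0.65X .
\]
So assume $X\in[1/2,1]$. Put $r_i=\min\{1,10\xi_i\}$ and $R=\sum_i\xi_ir_i\in[0,X]$.

\emph{Step 2: the first term.} Since $1-\xi\le e^{-\xi-\xi^2/2}$ and $\xi_i\ge r_i/10$,
\begin{equation}\label{eq:plain}
1-\E\min\Bigl\{1,\sum_iY_i\Bigr\}=\prod_i(1-\xi_i)\le e^{-X-R/20}.
\end{equation}

\emph{Step 3: the second term.} On $[0,1/10)$ the ratio $(1-\xi)^{15}/(1-10\xi)$ is smallest at $\xi=1/28$, where it exceeds $0.901$. Hence $p_i\ge0.9(1-r_i)$.

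Lowering $p_i$ by $\Delta$ in~\eqref{eq:law} removes probability $s\xi_i\Delta(2-\tau_i)$ from the value $\frac12$. The value $1$ gains $s\xi_i\Delta(1-\frac23\tau_i)$, which is at most half of that amount, and the value $0$ gains the rest. This cannot increase the expectation of a concave non-decreasing function of $Z_i$. So from now on we take $p_i=0.9(1-r_i)$.

Write $h_i=\Pr[Z_i=\frac12]$ and $q_i=\Pr[Z_i>0]=s\xi_i(1+p_i-\tau_ip_i/3)$. Then
\[
1-\E\min\Bigl\{1,\sum_iZ_i\Bigr\}
=\Pr\Bigl[\sum_iZ_i=0\Bigr]+\frac12\Pr\Bigl[\sum_iZ_i=\frac12\Bigr]
=\Bigl(1+\sum_i\frac{h_i}{2(1-q_i)}\Bigr)\prod_i(1-q_i).
\]
The tangent at $H=1/2$ gives $\ln(1+H)\le\ln\frac32-\frac13+\frac23H\le0.0722+\frac23H$. So the last display is at most $\exp(0.0722-\sum_i\phi_i)$, where
\[
\phi_i=-\ln(1-q_i)-\frac{h_i}{3(1-q_i)} .
\]
We claim that
\begin{equation}\label{eq:phi}
\phi_i\ \ge\ s\xi_i(1+p_i/3)+s^2\xi_i^2/2 .
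\end{equation}
Drop the index $i$. If $p=0$, then $h=0$ and $q=s\xi$, and the claim follows from $-\ln(1-q)\ge q+q^2/2$. Otherwise $\xi<1/10$ and $q\le\xi(2-10\xi)\le1/10$. Then
\[
\frac{h}{3(1-q)}=\frac h3+\frac{hq}{3(1-q)}\le\frac h3+\frac{3hq}8,
\qquad\text{so}\qquad
\phi\ge\Bigl(q-\frac h3\Bigr)+\frac q2\Bigl(q-\frac{3h}4\Bigr).
\]
Here $q-h/3=s\xi(1+p/3)$, and
\[
q\Bigl(q-\frac{3h}4\Bigr)=s^2\xi^2\Bigl(1+p-\frac{\tau p}3\Bigr)\Bigl(1-\frac p2+\frac{5\tau p}{12}\Bigr).
\]
The product of the last two factors is concave in $\tau$. At $\tau=0$ it is $(1+p)(1-p/2)\ge1$, and at $\tau=1$ it is $(1+2p/3)(1-p/12)\ge1$. This proves~\eqref{eq:phi}.

Sum~\eqref{eq:phi} over $i$, using $p_i=0.9(1-r_i)$ and $\xi_i\ge r_i/10$:
\begin{equation}\label{eq:sum}
\sum_i\phi_i\ \ge\ 1.3s(X-R)+\Bigl(s+\frac{s^2}{20}\Bigr)R\ \ge\ 1.1773(X-R)+0.9466R .
\end{equation}

\emph{Step 4: combining the terms.} By~\eqref{eq:plain} and~\eqref{eq:sum}, it suffices to show that
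\[
G(X,R)=0.827\,e^{-X-R/20}+0.173\,e^{0.0722-1.1773(X-R)-0.9466R}+0.6383X
\]
is at most $1$ when $1/2\le X\le1$ and $0\le R\le X$. The function $G$ is convex, so we check the four corners of this region:
\begin{align*}
G(1,0)&<0.30424+0.05730+0.6383<1, &G(\tfrac12,0)&<0.502+0.104+0.320<1,\\
G(1,1)&<0.28940+0.07217+0.6383<1, &G(\tfrac12,\tfrac12)&<0.490+0.116+0.320<1.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:assign}
There is a randomized polynomial-time algorithm for Offer Assignment over $\F_0$ whose expected weight is at least $0.6382$ times the optimum.
\end{theorem}

\begin{proof}
Obtain $x$ from Lemma~\ref{lem:lp} with $\epsilon=10^{-5}$ and run both roundings. Fix an item $j$ and a threshold $\theta$, and call an offer \emph{relevant} if it is on item $j$ and has weight greater than $\theta$. For a bundle drawn from $x_i$, let $\xi_i$ be the probability that it uses item $j$, and let $u_i$ be the probability that it contains a relevant offer. Then $u_i\le\xi_i$ and $\sum_i\xi_i\le1$.

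In the plain rounding, bidder $i$'s relevant mass is distributed as $Y_i$ in Lemma~\ref{lem:item}. In the repacked rounding, a sampled relevant offer is free with probability $p_i=(1-\xi_i)^{15}$. So in expectation her $16$ bundles contain $16u_i(1-p_i)$ relevant offers that are not free and $16u_ip_i$ that are free. The expected number of the latter that reach $L_{18}$ is $16u_ip_i\tau_i$ for some $\tau_i\in[0,1]$. A layout contains item $j$ at most once. Hence her relevant mass $Z_i$ lies in $\{0,\frac12,1\}$, and by Lemma~\ref{lem:repack},
\[
\Pr[Z_i=1]=\tfrac3{53}\cdot16u_i(1-p_i)+\tfrac2{53}\cdot16u_ip_i\tau_i,\qquad
\Pr[Z_i=\tfrac12]=\tfrac3{53}\cdot16u_ip_i(2-\tau_i).
\]
These are the probabilities in~\eqref{eq:law}.

Apply Lemma~\ref{lem:item}, integrate over $\theta$ and sum over $j$. The right side becomes $0.6383$ times the value of $x$. By Lemma~\ref{lem:match}, the left side is at most a convex combination of the expected weights of the two solutions. The heavier solution therefore has expected weight at least $0.6383(1-2\cdot10^{-5})\LP\ge0.6382\,\LP$.
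\end{proof}

\subsection{Structural Results}\label{sec:structure}

In this section $\F$ is any downward-closed family. Fix $\epsilon$ such that $1/\epsilon\ge2$ is an integer. For a type $(\vec v,b)$ let $\bar v_j=\min\{v_j,b\}$. The offers of this type are the pairs $(j,\sigma)$ with
\[
\sigma=\bar v_j\qquad\text{or}\qquad\sigma=\max\bigl\{0,\ \bar v_j-\lfloor(1+\epsilon)^r\rfloor\bigr\}\ \text{ for an integer }r\ge0 .
\]
There are $\poly(\ell,1/\epsilon)$ of them, and every item is offered at price $0$.

A \emph{rule} maps each profile of reports to a random solution made of offers of the reported types. It charges each bidder the total price of her bundle. Every rule is admissible. The next lemma shows that every admissible mechanism can be imitated by a rule, up to an exact scaling.

\begin{lemma}\label{lem:itemize}
Fix a profile, an allocation $(S_1,\dots,S_n)\in\F$ and payments $0\le q_i\le\min\{b_i,v_i(S_i)\}$. There is a random solution in which each bidder $i$ receives every item of $S_i$ with probability exactly $1/(1+\epsilon)$, receives no other item, and pays exactly $q_i/(1+\epsilon)$ in expectation.
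\end{lemma}

\begin{proof}
Since $\F$ is downward closed, we may treat each bidder separately and drop the index $i$. Go through the items of $S$, pricing each item $j$ at the smaller of $\bar v_j$ and the remaining budget. The prices sum to $Q=\min\{b,v(S)\}\ge q$. Each price is $\bar v_j$ or $0$, except that one item $j^*$ may have price $\bar v_{j^*}-d$ for an integer $d\ge1$. Let $r$ be least with $(1+\epsilon)^r\ge d$, and put $d'=\lfloor(1+\epsilon)^r\rfloor$. Then $d\le d'\le(1+\epsilon)d$.

Keep the prices of all items other than $j^*$, and award one of the following bundles:
\begin{enumerate}
\item with probability $1/(1+\epsilon)^2$, all of $S$, with $j^*$ at price $\max\{0,\bar v_{j^*}-d'\}$;
\item with probability $\epsilon/(1+\epsilon)^2$, all of $S$ except $j^*$;
\item with probability $\epsilon/(1+\epsilon)^2$, only $j^*$, at price $\bar v_{j^*}$;
\item with the remaining probability, nothing.
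\end{enumerate}
If there is no $j^*$, the first two bundles are all of $S$ and the third is empty. Each bundle respects the budget, and each item of $S$ is awarded with probability $1/(1+\epsilon)$. The expected charge for $j^*$ is at least
\[
\frac{\bar v_{j^*}-(1+\epsilon)d+\epsilon\bar v_{j^*}}{(1+\epsilon)^2}=\frac{\bar v_{j^*}-d}{1+\epsilon}.
\]
So the expected payment is at least $Q/(1+\epsilon)$. Resetting all prices to $0$ with a suitable independent probability lowers it to exactly $q/(1+\epsilon)$.
\end{proof}

A \emph{coordinate} is a triple $c=(i,t,o)$ where $t\in T_i$ and $o$ is an offer of $t$. Let $D=\poly(\ell,1/\epsilon)$ be the number of coordinates. The \emph{interim vector} of a rule lists, for each $c=(i,t,o)$, the probability that bidder $i$ receives $o$ when she reports $t$ and the other reports come from the prior. Any $z\in[0,1]^D$ determines
\[
\pi_{ij}(t)=\sum_\sigma z_{(i,t,(j,\sigma))},\qquad
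p_i(t)=\sum_{j,\sigma}\sigma\,z_{(i,t,(j,\sigma))},\qquad
\rev(z)=\sum_{i,t}f_i(t)\,p_i(t).
\]
Let $K$ be the polytope of all $z\in[0,1]^D$ that satisfy~\eqref{eq:bic}. It has polynomially many constraints and is closed under scaling by factors in $[0,1]$.

Suppose that $A$ is a randomized polynomial-time algorithm for Offer Assignment over $\F$ whose expected weight is at least $\alpha\in(0,1]$ times the optimum. For $w\in\mathbb R_+^D$, let $A_w$ be the rule that, on profile $(t_1,\dots,t_n)$, runs $A$ with weight $w_{(i,t_i,o)}/f_i(t_i)$ on bidder $i$'s offer $o$. Let $y(w)$ be its interim vector. Under these weights, a rule with interim vector $y$ has expected weight $w\cdot y$. Comparing profile by profile gives
\begin{equation}\label{eq:oracle}
w\cdot y(w)\ \ge\ \alpha\,w\cdot y\qquad\text{for the interim vector $y$ of every rule.}
\end{equation}

We can now describe the mechanism. Put $\delta=\epsilon/(5D)$ and $N=4D/\delta^2$, and let $\mathbf 1$ be the all-ones vector.

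\medskip\noindent\textbf{Phase One, Compute the Targets.} For $e=1,\dots,N$:
\begin{enumerate}
\item Let $w^e$ be the coordinatewise positive part of $g^1+\dots+g^{e-1}$. In particular $w^1=0$.
\item By simulating $A_{w^e}$ with each report of each bidder fixed in turn, compute $\hat y^e\in[0,1]^D$ that estimates every coordinate of $y(w^e)$ within $\delta$.
\item Let $z^e$ maximize $\rev(z)$ over $z\in K$ subject to $w^e\cdot z\le w^e\cdot(\hat y^e+\delta\mathbf 1)$.
\item Let $g^e$ be $z^e-\hat y^e-\delta\mathbf 1$ with each coordinate rounded down to a multiple of $\delta$.
\end{enumerate}
Output $w^1,\dots,w^N$ and the target vector $z^*=\frac{1-\epsilon}N\sum_ez^e$.

The \emph{base rule} is defined as follows. With probability $1-\epsilon$, it runs $A_{w^e}$ for a uniformly random $e$. With probability $\epsilon$, it picks a uniformly random coordinate $(i,t,o)$, awards $o$ to bidder $i$ if she reported $t$, and awards nothing else. Let $\beta$ be its interim vector. We do not compute $\beta$. However, one simulation of the base rule, with bidder $i$ reporting $t$ and fresh samples for the others, is a flip of a coin of bias $\beta_{(i,t,o)}$.

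\medskip\noindent\textbf{Phase Two, Sell the Items.}
\begin{enumerate}
\item Run the base rule on the reports.
\item For each awarded offer, with coordinate $c$, keep it with probability $z^*_c/\beta_c$. Use Lemma~\ref{lem:divide} with fresh simulations to make this decision.
\item Give each bidder the items of her kept offers and charge her their total price.
\end{enumerate}

\begin{theorem}\label{thm:reduction}
Let $\F$ be downward closed. Suppose that Offer Assignment over $\F$ has a randomized polynomial-time algorithm with expected weight at least $\alpha$ times the optimum. Then the construction above is an exactly BIC $\frac{1+\epsilon}{\alpha(1-\epsilon)}$-approximation. Its running times are polynomial in $\ell$ and $1/\epsilon$.
\end{theorem}

\begin{proof}
Each $w^e$ has entries that are multiples of $\delta$ in $[0,N]$, so every LP in Phase One has polynomial size. By Hoeffding's inequality and a union bound, $O((\ell+\log(DN))/\delta^2)$ simulations per estimate make all estimates accurate with probability at least $1-2^{-\ell}$. Assume that they are.

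\emph{The target is BIC and has high revenue.} Apply Lemma~\ref{lem:itemize} to every outcome of an optimal mechanism. The resulting rule has the same interim allocations and payments, divided by $1+\epsilon$. Its interim vector $y^*$ therefore lies in $K$ and has $\rev(y^*)=\OPT/(1+\epsilon)$. By~\eqref{eq:oracle},
\[
w^e\cdot(\alpha y^*)\ \le\ w^e\cdot y(w^e)\ \le\ w^e\cdot(\hat y^e+\delta\mathbf 1).
\]
So $\alpha y^*$ is feasible in step 3 of every round. It follows that
\begin{equation}\label{eq:target}
z^*\in K\qquad\text{and}\qquad\rev(z^*)\ge\frac{\alpha(1-\epsilon)}{1+\epsilon}\,\OPT .
\end{equation}

\emph{The base rule exceeds the target.} Since $w^e\ge0$, steps 3 and 4 give $w^e\cdot g^e\le0$. Also $|g^e_c|\le2$. Define $w^{N+1}$ as in step 1. For every $e\le N$ we have $0\le w^{e+1}_c\le|w^e_c+g^e_c|$, and hence
\[
\|w^{e+1}\|_2^2\ \le\ \|w^e+g^e\|_2^2\ \le\ \|w^e\|_2^2+4D .
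\]
Thus $\sum_eg^e_c\le w^{N+1}_c\le\sqrt{4DN}=\delta N$ for every $c$. On the other hand, $g^e_c\ge z^e_c-\hat y^e_c-2\delta\ge z^e_c-y_c(w^e)-3\delta$. Averaging over $e$ gives
\[
\frac1N\sum_ez^e_c\ \le\ \frac1N\sum_ey_c(w^e)+4\delta .
\]
Since $\epsilon/D=5\delta$, we conclude that
\[
\beta_c=\frac{1-\epsilon}N\sum_ey_c(w^e)+\frac\epsilon D\ \ge\ z^*_c+\delta .
\]

\emph{The mechanism meets the target exactly.} The last inequality is the hypothesis of Lemma~\ref{lem:divide}. Phase Two is therefore well defined, and on every profile it uses $O(nm\delta^{-3})$ simulations in expectation. Removing offers from a solution leaves a solution, so the mechanism is a rule and is admissible. The simulations are independent of the actual run of the base rule. Hence coordinate $c$ of the mechanism's interim vector is $\beta_c\cdot z^*_c/\beta_c=z^*_c$. By~\eqref{eq:target}, the mechanism is BIC and has the claimed revenue.
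\end{proof}

\subsection{Instantiations}\label{sec:inst}

Theorems~\ref{thm:assign} and~\ref{thm:reduction} together give our main result.

\begin{theorem}\label{thm:main}
For independent additive bidders with explicitly listed distributions over values and budgets, and one copy of each item, there is an exactly BIC $1.567$-approximation to the optimal admissible BIC mechanism. There is also a randomized polynomial-time algorithm for BAVWM whose expected value is at least $1/1.567$ times the optimum.
\end{theorem}

\begin{proof}
Take $\alpha=0.6382$ and $\epsilon=10^{-5}$ in Theorem~\ref{thm:reduction}. Then $\alpha(1-\epsilon)/(1+\epsilon)>0.63818>1/1.567$.

For BAVWM, rescale so that values and budgets are integers, and use the offers of Section~\ref{sec:structure}. Give bidder $i$'s offer $(j,\sigma)$ the weight $\mu_i\sigma+\psi_{ij}$. Apply Lemma~\ref{lem:itemize} to an optimal allocation with $q_i=\min\{b_i,v_i(S_i)\}$. It shows that some solution has weight at least $1/(1+\epsilon)$ times the BAVWM optimum. This remains true after the offers of negative weight are deleted. Conversely, the BAVWM value of any solution is at least its weight, because $\mu_i\ge0$ and bidder $i$'s total price is at most $\min\{b_i,v_i(S_i)\}$. Now apply Theorem~\ref{thm:assign}.
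\end{proof}

The reduction also covers constraints on the set of items that a bidder may receive.

\begin{theorem}\label{thm:constraints}
In the setting of Theorem~\ref{thm:main}, suppose that bidder $i$'s set must also lie in a public family $\mathcal I_i$. Assume that each $\mathcal I_i$ is either a matroid with an independence oracle, or the family of all subsets of some sets listed in the input. For every fixed $\epsilon>0$ there is an exactly BIC $(\frac e{e-1}+\epsilon)$-approximation. For listed families, no constant ratio below $\frac e{e-1}$ is possible unless $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{proof}
Restrict the configuration LP to bundles whose items lie in $\mathcal I_i$. The proof of Lemma~\ref{lem:lp} needs only an approximation scheme for the heaviest bundle. For a listed family, solve one multiple-choice knapsack problem per listed set. For a matroid, make the offers on each item parallel elements. The task is then to find a heaviest independent set under one budget constraint, which has a PTAS~\cite{BBGS}.

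Use the plain rounding. Each bidder receives a subset of her sampled bundle, so the solution is feasible. For each item and threshold, $1-\prod_i(1-u_i)\ge(1-1/e)\sum_iu_i$ because $\sum_iu_i\le1$. By Lemma~\ref{lem:match}, the rounding keeps a $1-1/e$ fraction of the value in expectation. Theorem~\ref{thm:reduction} gives the first claim.

For the second claim, take an instance of Max $n$-Cover on $m$ elements. Create $n$ bidders of known type, each with value $1$ for every item and budget $m$, and let each $\mathcal I_i$ be generated by the given sets. Then $\OPT$ is the maximum coverage, and any outcome of an admissible mechanism yields a cover at least as large as its revenue. Running a better mechanism repeatedly would therefore beat $1-1/e$ by a constant for Max $n$-Cover with high probability. That task is NP-hard~\cite{Fei}.
\end{proof}

\begin{remark}
The first claim of Theorem~\ref{thm:constraints} also applies when bidder $i$ may receive any set $S$ but values it at $\max\{v(I):I\subseteq S,\ I\in\mathcal I_i\}$. In any mechanism, replace her set by the subset in $\mathcal I_i$ that is best for her reported type. This leaves truthful utilities unchanged and does not raise the utility of any misreport. So the optimal revenue is attained using only sets in $\mathcal I_i$, and on those sets her valuation is additive.
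\end{remark}

\begin{remark}\label{rem:small}
In the setting of Theorem~\ref{thm:main}, suppose that every type has $v_j\le\kappa b$ for all $j$, where $\kappa<1$ is a constant. Then for every fixed $\epsilon>0$ there is an exactly BIC $(\frac1{1-\kappa}+\epsilon)$-approximation, by the rounding of~\cite{ST}.

To see this, solve the LP that assigns masses to offers, with total mass at most $1$ on each item and mass-weighted price at most $(1-\kappa)b_i$ for each bidder. Its value is at least $1-\kappa$ times the optimum of Offer Assignment. Pour each bidder's masses into consecutive slots of total mass $1$, in order of decreasing price, splitting an offer between two slots when needed. The first slot has price at most $\kappa b_i$. The price of each later slot is at most the mass-weighted price of the slot before it. So the slots form a layout, and Lemma~\ref{lem:match} recovers the full value of the LP. Now apply Theorem~\ref{thm:reduction}.
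\end{remark}

\end{document}
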